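# Optimal Target Learning From Binary Signals in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy bisection for a target $V\in\mathbb R^d$ with $\|V\|\le R$. At each step an adversary reveals a direction $u_t$, and the learner sets a threshold $\theta_t$ and receives a noisy sign of $\langle u_t,V\rangle-\theta_t$. The sign may approach a fair coin as the threshold nears the truth. We give a Gaussian filter that makes one rank-one update per step and attains the minimax loss up to an absolute constant. This holds for every dimension, every nontrivial horizon and radius, and every symmetric unimodal noise law. For Gaussian noise its predictions also attain the optimal leading constant, which is $\pi/2$ times the constant for unthresholded signals. Without noise, a variant makes $O(d\ln(1+R^2/(d\varepsilon^2)))$ expected errors larger than $\varepsilon$. This saves a factor of $d$ over the ellipsoid method at the same cost per step. Not knowing the noise law changes our prediction bound by a constant factor and an additive term independent of $d$.

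## 1 INTRODUCTION

A seller who posts a price learns only whether it was accepted, and a clinician who gives a dose learns only whether it was tolerated. Chakraborty, Das and Magdon-Ismail [2011] asked whether a learner who keeps just a Gaussian belief can use such signals almost as well as the unthresholded values. They gave partial guarantees for a scalar target under a narrow prior, and treated wide priors by a heuristic. In applications, products and patients have features, so the target is a vector and the learner does not choose the direction in which it is measured.

The scalar problem has since received much attention. Kipnis and Duchi [2022] show that one-bit measurements of a Gaussian mean cost a factor $\pi/2$ asymptotically. Gretta and Price [2024], building on Karp and Kleinberg [2007], and Yu et al. [2025] treat more general response curves.

For vector targets without noise, the problem is called contextual search. On the unit ball, the ellipsoid method makes $O(d^2\ln(d/\varepsilon))$ errors larger than $\varepsilon$ [Cohen et al., 2020]. Lobel et al. [2018] obtain $O(d\ln(d/\varepsilon))$ and prove a lower bound of $\Omega(d\ln(1/(\varepsilon\sqrt d)))$. Their method and its successors [Liu et al., 2021, Paes Leme et al., 2022] integrate over high-dimensional bodies or densities. Fast cutting-plane methods [Jiang et al., 2020] avoid integration, but use elaborate data structures and need correct cuts.

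With noise, Newton-type recursions have logarithmic regret [Xu and Wang, 2021, Zhang et al., 2022]. Their constants depend on the worst curvature over the feasible range, which for Gaussian noise is exponentially small in the signal-to-noise ratio. The sign-of-innovations Kalman filter [Ribeiro et al., 2006] displays the factor $\pi/2$, under the working assumption that the posterior stays Gaussian. To our knowledge, no Gaussian filter was known to be optimal across these regimes.

**Contributions** We show that a mean and a covariance matrix suffice, even against an adversary who knows the target.

- We determine the minimax loss of the thresholds up to an absolute constant for every symmetric unimodal noise law, and attain it with $O(d^2)$ operations per step (Theorems 1 and 2).
- For Gaussian noise, the filter's predictions attain the exact leading constant (Theorem 3).
- Without noise, we match the lower bound of Lobel et al. using rank-one updates (Theorem 4).
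- For prediction, the noise law need not be known (Theorem 5).

The filter places its threshold one standard deviation from its mean, on a random side, and lets the variance grow after a surprising answer. These ingredients have precedents. Estimating a slope from perturbed queries is due to Venter [1967] and Spall [2000], and step sizes that both grow and shrink appear in Jayant [1970]. The update has the form of a natural-gradient variational step [Khan and Rue, 2023]. Our potential is the one used for least squares and the online Newton step [Lai and Wei, 1982, Hazan et al., 2007], which Lattimore and György [2023] combine with random curvature estimates. The new step is Lemma 1. It makes the potential decrease however large the current error is, so no confidence ellipsoid is needed.

## 2 THE LEARNING PROBLEM

Fix $V\in\mathbb R^d$. At step $t=0,\dots,T-1$, a context $u_t$ with $0<\|u_t\|\le1$ is revealed. It may depend on $V$ and on the whole past, including the learner's earlier coin flips. Let $y_t=\langle u_t,V\rangle$. The learner announces a prediction $m_t$ and a threshold $\theta_t$. It then receives $x_t\in\{-1,+1\}$, whose conditional mean given everything so far is $r(y_t-\theta_t)$.

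**The Noise Profile.** A *profile* is a nonzero function $r:\mathbb R\to[-1,1]$ that is odd, nondecreasing, and concave on $[0,\infty)$. Thus $r(z)/z$ is nonincreasing for $z>0$. We call $L=\sup_{z>0}r(z)/z$ the *slope*. It may be infinite.

The signal $\operatorname{sign}(y_t+z_t-\theta_t)$ has such a profile whenever the noise $z_t$ is i.i.d., symmetric and unimodal. No moments are required. Gaussian noise of variance $\sigma_z^2$ gives
$$r(z)=2\Phi(z/\sigma_z)-1,\qquad L^2=\frac{2}{\pi\sigma_z^2},$$
where $\Phi$ is the standard normal CDF. A fixed error probability $q<\frac12$ gives $r(z)=(1-2q)\operatorname{sign}(z)$, with $r(0)=0$.

**The Loss.** We measure an error by the bias it induces in the signal:
$$\mathrm{Pred}_T=\sum_{t<T}r(y_t-m_t)^2,\qquad \mathrm{Thr}_T=\sum_{t<T}r(y_t-\theta_t)^2 .$$
For Gaussian noise, $r(z)^2$ is within absolute constants of $\min\{1,z^2/\sigma_z^2\}$, and it is asymptotic to $L^2z^2$ as $z\to0$. It is therefore a truncated squared error.

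**The Rate.** For targets with $\|V\|\le R$, put
$$H(\varepsilon)=d\ln\Big(1+\frac{R^2}{d\varepsilon^2}\Big).$$
Let $\varepsilon_T$ be the unique positive solution of $Tr(\varepsilon)^2=H(\varepsilon)$, and let $H_T=H(\varepsilon_T)$. This will be the minimax rate. For Gaussian noise with $TR^2\ge d^2\sigma_z^2$, it is of order $\min\{T,\ d\ln(1+TR^2/(d^2\sigma_z^2))\}$.

**Gaussian Beliefs.** The learner keeps a belief $\mathcal N(\mu_t,\Sigma_t)$, starting from $\mu_0=0$ and $\Sigma_0=\sigma_0^2I$. We never assume that this prior is correct. Write
$$\Lambda_t=\Sigma_t^{-1},\qquad s_t=\sqrt{u_t^\top\Sigma_tu_t},\qquad e_t=\langle u_t,V-\mu_t\rangle,$$
$$P_t=(V-\mu_t)^\top\Lambda_t(V-\mu_t),\qquad W_t=\ln\det(\sigma_0^2\Lambda_t).$$
We use $\Delta$ for a one-step increment and $\mathbb E_t$ for expectation given the past and $u_t$.

### 2.1 Why Myopic Filters Stall

The following calculation is only motivation. Suppose signals are noiseless. Consider a filter that thresholds at its mean, moves $c$ standard deviations, and raises its precision along $u_t$ by a fraction $\gamma$. With $a=|e_t|/s_t$,
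$$\Delta P\approx\gamma a^2-2ca+c^2 .$$
Halving the variance in all directions takes about $d/\gamma$ steps. During this time, contexts with $a=0$ can raise $P$ to $c^2d/\gamma$. The adversary can then choose a context with $a^2=P$, and the quadratic term dominates unless $\gamma=O(1/d)$. This is the factor $d$ that the ellipsoid method pays.

### 2.2 Our Algorithm: Testing the Variance

A threshold at the mean says which way to move, but does not say whether the variance is too small. A threshold on a random side of the mean says something about both. If the error is small, the answer tends to point back toward the mean. If it is large, the answer is nearly independent of the side.

We raise the precision when the answer points back, and lower it when the answer points away. The expected increase then decays at least as fast as $1/a$. This makes the harmful quadratic term linear, and the movement of the mean pays for it.

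### 2.3 A Lower Bound for Every Learner

**Theorem 1.** *Consider arbitrary randomized learners, and take the worst case over contexts and over $\|V\|\le R$.*

*(a) For every profile with $Tr(R)^2\ge1$, we have $\mathbb E\,\mathrm{Thr}_T\ge H_T/24$.*

*(b) For Gaussian noise and fixed $d,R,\sigma_z$, we have $\mathbb E\,\mathrm{Pred}_T\ge(1-o(1))\,d\ln T$. If the learner observes $y_t+z_t$ itself, the minimax value is $(2/\pi+o(1))\,d\ln T$.*

**Proof of (a).** Write $\varepsilon=\varepsilon_T$ and $\varrho=R^2/\varepsilon^2$. Since $H(R)\le1$, the hypothesis gives $\varrho\ge1$. Set
$$k=\min\{d,\lfloor\varrho\rfloor,T\},\qquad K=1+\lfloor\sqrt{\varrho/k}\rfloor,\qquad n=\lfloor T/k\rfloor .$$
Draw the first $k$ coordinates of $V$ independently and uniformly from a centered grid of $K\ge2$ points with spacing $2\varepsilon$. Set the others to zero, so that $\|V\|\le R$. Present each of the first $k$ basis vectors for a block of $n$ steps.

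Fix a block, and let $\ell$ be its expected loss. Guess the corresponding coordinate to be the grid point, if any, at distance less than $\varepsilon$ from more than half of the block's thresholds. Failure forces a loss of at least $nr(\varepsilon)^2/2$. So if $\ell\le nr(\varepsilon)^2/8$, the guess succeeds with probability at least $3/4$.

If the block's signals were fair coins, the guess would succeed with probability at most $1/K$. A sign of mean $p$ has relative entropy at most $p^2$ from a fair sign. The chain rule and data processing therefore give
$$\ell\ge\tfrac34\ln\tfrac{3K}4+\tfrac14\ln\tfrac{K}{4(K-1)}\ge\tfrac16\ln K .$$
The last inequality is checked directly for $K=2$. For $K\ge3$, the middle expression is at least $\frac34\ln K-0.57$. Summing over blocks, the loss is at least $\frac18\min\{knr(\varepsilon)^2,\ k\ln K\}$.

The first term in the minimum is at least $H_T/2$. The second is at least $H_T/3$. If $k=d$, this follows from $K^3\ge1+\varrho/k$. Otherwise it follows from $K\ge2$ and $H_T\le\min\{\varrho,T\}$. ∎

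**Proof of (b).** We use the entropic Cramér–Rao argument of Efroimovich [1979]. Draw the coordinates independently with density proportional to $\cos^2(\pi v/2c)$ on $[-c,c]$, where $c=R/\sqrt d$. This density has finite Fisher information $I_0$. Present each basis vector for $\lfloor T/d\rfloor$ steps.

Suppose each observation has Fisher information at most $I$. The scores are martingale differences, so after $t$ observations of a coordinate its posterior density has expected Fisher information at most $I_0+It$. A density with Fisher information $F$ has entropy at least $\frac12\ln(2\pi e/F)$ [Stam, 1959]. Apply Jensen's inequality to this lower bound, and bound the posterior entropy from above by Gibbs' inequality. For every $\lambda>0$, the next prediction satisfies
$$\tfrac12\ln\frac{2\pi e}{I_0+It}\le\lambda\,\mathbb E\,r(y-m)^2+\ln\int_{-c}^ce^{-\lambda r(v)^2}dv .$$
Here we used that $\int_{-c}^c e^{-\lambda r(v-m)^2}dv$ is largest at $m=0$.

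The integral is $(1+o(1))\sqrt{\pi/\lambda}/L$ as $\lambda\to\infty$. Taking $\lambda=It/(2L^2)$ gives $\mathbb E\,r(y-m)^2\ge(1-o(1))L^2/(It)$. The total loss is thus at least $(L^2/I-o(1))\,d\ln T$.

For unthresholded observations, $I=1/\sigma_z^2$. For signs, comparing the Gaussian measure of a square with that of its circumscribed disc gives $r(z)^2\le1-e^{-z^2/\sigma_z^2}$. Hence $r'(z)^2/(1-r(z)^2)\le L^2$, and we may take $I=L^2$. This proves both lower bounds.

Finally, the Kalman filter on unthresholded observations satisfies
$$\mathbb E_t\Delta P=\frac{s_t^2-e_t^2}{\sigma_z^2+s_t^2},\qquad\Delta W=\ln\Big(1+\frac{s_t^2}{\sigma_z^2}\Big).$$
So $\mathbb E\sum_te_t^2/(\sigma_z^2+s_t^2)\le d\ln T+O(1)$. Fix $\delta>0$, and let $N$ count the steps with $s_t^2>\delta\sigma_z^2$. The precision matrix built from those steps alone shows that $N\ln(1+\delta)\le d\ln(1+N\sigma_0^2/(d\sigma_z^2))$, so $N$ is bounded. On the other steps use $r(e)^2\le L^2e^2$, and then let $\delta\to0$. ∎

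## 3 THE ALGORITHM

The filter has two parameters, the prior width $\sigma_0$ and a learning rate $0<h\le1/5$.

**Algorithm 1** The Dithered Filter

Initialize $\mu_0=0$ and $\Sigma_0=\sigma_0^2I$. For $t=0,1,2,\dots$:

1. Receive $u_t$ and predict $m_t=\langle u_t,\mu_t\rangle$.
2. Draw a fair sign $\xi_t$, set $\theta_t=m_t+\xi_ts_t$, and receive $x_t$.
3. Put $\eta_t=h\,r(s_t)$, $\ \beta_t=-\eta_t\xi_tx_t$, and $v_t=\Sigma_tu_t/s_t$.
4. Update
$$\mu_{t+1}=\mu_t+\frac{\eta_tx_t}{1+\beta_t}v_t,\qquad\Sigma_{t+1}=\Sigma_t-\frac{\beta_t}{1+\beta_t}v_tv_t^\top .$$

By the Sherman–Morrison formula, the update is equivalent to
$$\Lambda_{t+1}=\Lambda_t+\beta_t\frac{u_tu_t^\top}{s_t^2},\qquad\mu_{t+1}=\mu_t+\eta_tx_t\frac{\Sigma_{t+1}u_t}{s_t}.\tag{1}$$
Since $|\beta_t|\le1/5$, the covariance stays positive definite. We use three modifications.

**Smoothing.** The learner may add an independent uniform variable on $[-\varepsilon,\varepsilon]$ to each threshold. The effective profile, which it then uses in step 3, is
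$$r_\varepsilon(z)=\frac1{2\varepsilon}\int_{z-\varepsilon}^{z+\varepsilon}r(v)\,dv .$$
Its derivative is $(r(z+\varepsilon)-r(z-\varepsilon))/2\varepsilon$. By concavity and oddness of $r$, this is nonincreasing on $[0,\varepsilon)$ and on $(\varepsilon,\infty)$, and can only jump downward at $\varepsilon$. So $r_\varepsilon$ is a profile with finite slope $r(\varepsilon)/\varepsilon$. Also, $r_\varepsilon(z)\ge r(z)/2$ for $z\ge\varepsilon$.

**Noiseless Signals.** For $r=\operatorname{sign}$, fix a resolution $\varepsilon$. When $s_t\ge\varepsilon$, run Algorithm 1. When $s_t<\varepsilon$, set $\theta_t=m_t+\xi_t\varepsilon$ and keep $\Sigma_t$. In that case add $x_tv_t$ to the mean if $x_t=\xi_t$, and otherwise keep the mean as well.

**Unknown Profile.** Given $R$ and $T\ge2$, the learner builds a lower estimate of $r$ with cumulative-sum tests [Page, 1954]. Let $J=\lceil\log_4T\rceil$ and $B=2\ln(T+1)$. Level $j=1,\dots,J$ has a height $\gamma_j=2^{-j}$, a width $w_j$ that starts at $2R$, and a score $S_j$ that starts at zero. Using the current widths, define
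$$g_t(s)=\max_{j:\,w_j<2R}\gamma_j\min\{1,\ s/(2w_j)\},$$
where an empty maximum is zero.

The learner predicts $\tilde m_t$, the value $\langle u_t,\mu_t\rangle$ clipped to $[-R,R]$. With probability $1/2$ it performs a step of Algorithm 1, unclipped, with $\eta_t=g_t(s_t)/5$. Otherwise it keeps its belief, picks $j$ uniformly, draws a fair sign $\xi_t$, and sets $\theta_t=\tilde m_t+\xi_tw_j$. It then updates
$$S_j\leftarrow\max\{0,\ S_j-\xi_tx_t-2\gamma_j\}.$$
If $S_j\ge B/\gamma_j$, it halves $w_j$ and resets $S_j$ to zero.

## 4 ANALYSIS

All the results below hold against every adaptive choice of contexts. When $L<\infty$, define
$$\Gamma_T=\ln\det\Big(I+hL^2\sigma_0^2\,\mathbb E\sum_{t<T}u_tu_t^\top\Big)\le d\ln\Big(1+\frac{hL^2\sigma_0^2T}d\Big).$$

**Theorem 2.** *(a) If $L<\infty$, then for every $V$ and $\sigma_0$, Algorithm 1 satisfies*
$$\max\big\{\mathbb E\,\mathrm{Pred}_T,\ \tfrac14\mathbb E\,\mathrm{Thr}_T\big\}\le\frac2h\Big(\frac{\|V\|^2}{\sigma_0^2}+2\Gamma_T\Big).$$
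*(b) For any profile, smooth at $\varepsilon_T$ and take $h=1/5$ and $\sigma_0^2=R^2/H_T$. Then $\mathbb E\,\mathrm{Thr}_T\le1089\,H_T$ whenever $\|V\|\le R$.*

Together with Theorem 1(a), part (b) identifies the minimax rate. In part (a), an overly wide prior costs only a logarithm. For a fixed sequence of contexts with Gram matrix $G$, we have $\Gamma_T=\ln\det(I+hL^2\sigma_0^2G)$, which does not involve $d$. Part (a) then also holds in a reproducing kernel Hilbert space, by restriction to the span of the contexts.

Our second result shows that a small learning rate gives the right constant.

**Theorem 3.** *Let $L<\infty$ and $h\le1/50$, and let $s_*>0$ satisfy $r(3s_*)\ge(1-h^2)\,3Ls_*$. Then Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Pred}_T\le(1+43h)\Big[\Gamma_T+\frac{\|V\|^2}{h\sigma_0^2}+\frac{4d}h\ln\Big(1+\frac{2\sigma_0^2}{s_*^2}\Big)\Big].$$

For Gaussian noise, $r(z)\ge Lz(1-z^2/(6\sigma_z^2))$ when $z\ge0$, so we may take $s_*^2=\frac23h^2\sigma_z^2$. Fix the other parameters and let $h=(\ln T)^{-1/2}$ for large $T$. The bound becomes $(1+o(1))\,d\ln T$. By Theorem 1(b) this is optimal, and thresholding costs exactly a factor $\pi/2$.

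**Theorem 4.** *Run the noiseless variant with $h=1/5$ and $\sigma_0^2=R^2/(8H(\varepsilon))$. If $\|V\|\le R$, the expected number of steps with $|y_t-\theta_t|>2\varepsilon$ is at most $160H(\varepsilon)$, over any horizon.*

**Theorem 5.** *Run the unknown-profile variant with $\sigma_0^2=R^2/d$. For every profile with $L<\infty$ and every $\|V\|\le R$,*
$$\mathbb E\,\mathrm{Pred}_T\le C\Big[d+d\ln\Big(1+\frac{L^2R^2T}{d^2}\Big)+\ln^3T\,\ln(T+LR)\Big],$$
*where $C$ is an absolute constant.*

The proofs rest on two lemmas. For $s>0$ and $e\ge0$, write $a=e/s$, $\bar s=\max\{s,e\}$, and
$$A=\frac{r(e+s)+r(e-s)}2,\qquad D=\frac{r(e+s)-r(e-s)}2 .$$

**Lemma 1.** *For every profile:*

*(i) $0\le D\le r(s)$, and $D\ge r(s)/2$ if $a\le1$.*

*(ii) $2aA-a^2D+2D\ge(\bar s/s)\,r(\bar s)$.*

*(iii) If $a\ge2$, then $2aA-a^2D\ge a\,r(e)$.*

**Proof.** Suppose $a\le1$. Then $D=(r(s+e)+r(s-e))/2$, which gives (i) by monotonicity and concavity. Also $A\ge0$ and $A+D\ge r(s)$. Hence
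$$2aA+(2-a^2)D\ge a(A+D)+(1-a)(2+a)D\ge r(s).$$

Now suppose $a>1$. Put $p=r(e)$, and write $r(e+s)=p+\alpha$ and $r(e-s)=p-\alpha'$. Since $r$ is nondecreasing and $r(z)/z$ is nonincreasing, $0\le\alpha,\alpha'\le p/a\le r(s)$. This gives (i), because $D=(\alpha+\alpha')/2$. Next,
$$2aA-a^2D=2ap-\Big(\frac{a^2}2-a\Big)\alpha-\Big(\frac{a^2}2+a\Big)\alpha' .$$
If $a\ge2$, both brackets are nonnegative, and the expression is at least $2ap-a^2p/a=ap$. This proves (iii), and hence (ii) in this range. If $1<a<2$, add $2D=\alpha+\alpha'$ and drop the nonnegative multiple of $\alpha$. What remains is at least
$$2ap-\Big(\frac a2+1-\frac1a\Big)p\ge ap,$$
since $a/2+1/a\ge1$. ∎

From here on, $a,\bar s,A,D$ are evaluated at $(e,s)=(|e_t|,s_t)$ unless stated otherwise. Over a finite horizon, $\mu_t$, $\Lambda_t$ and $\Sigma_t$ are bounded, so all the expectations below exist.

**Lemma 2.** *Let $0\le g\le r$ on $(0,\infty)$, with $g$ nondecreasing and $g(z)/z$ nonincreasing. A step of Algorithm 1 with gain $\eta=hg(s_t)$ satisfies*
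$$\mathbb E_t\Delta P\le-\eta(2aA-a^2D)+\frac{\eta^2}{1-\eta^2},\tag{2}$$
$$\mathbb E_t\Delta(P-2W)\le-\frac h2\,g(\bar s)^2 .\tag{3}$$
*If $L<\infty$, it also satisfies $\mathbb E_t\Delta\Lambda\preceq hL^2u_tu_t^\top$.*

**Proof.** From (1), and from $u_t^\top\Sigma_{t+1}u_t=s_t^2/(1+\beta_t)$,
$$\Delta P=\beta_ta^2-2\eta x_t\frac{e_t}{s_t}+\frac{\eta^2}{1+\beta_t},\qquad\Delta W=\ln(1+\beta_t).$$
Given $\xi_t$, the signal has mean $r(e_t-\xi_ts_t)$. Since $r$ is odd,
$$\mathbb E_t[x_te_t/s_t]=aA,\qquad\mathbb E_t\beta_t=\eta D\ge0 .$$
As $\beta_t=\pm\eta$, we have $1/(1+\beta_t)=(1-\beta_t)/(1-\eta^2)$, and (2) follows. Similarly,
$$\mathbb E_t\Delta W=\tfrac12\ln(1-\eta^2)+D\operatorname{artanh}\eta\ge\eta D-\frac{\eta^2}{2(1-\eta^2)} .$$
Combining these bounds with Lemma 1(ii) gives
$$\mathbb E_t\Delta(P-2W)\le-hg(s)\frac{\bar s}s\,r(\bar s)+\frac{2h^2g(s)^2}{1-h^2}.$$
Now $g(s)\bar s/s\ge g(\bar s)$ and $r(\bar s)\ge g(\bar s)\ge g(s)$, while $2h/(1-h^2)<1/2$. This proves (3).

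Finally, $\mathbb E_t\Delta\Lambda=\eta D\,u_tu_t^\top/s^2$, and Lemma 1(i) gives $\eta D\le hr(s)^2\le hL^2s^2$. ∎

Since $\ln\det$ is concave and increasing, the last assertion of Lemma 2 yields
$$\mathbb E\,W_T\le\Gamma_T .\tag{4}$$

**Proof of Theorem 2.** Sum (3) with $g=r$, and use $P_T\ge0$, $W_0=0$ and (4):
$$\mathbb E\sum_{t<T}r(\bar s_t)^2\le\frac2h\Big(\frac{\|V\|^2}{\sigma_0^2}+2\Gamma_T\Big).\tag{5}$$
Part (a) follows because $|y_t-m_t|\le\bar s_t$, $|y_t-\theta_t|\le2\bar s_t$, and $r(2z)\le2r(z)$ for $z\ge0$.

For (b), apply (5) to $r_\varepsilon$ with $\varepsilon=\varepsilon_T$. Its slope is $r(\varepsilon)/\varepsilon$, and $Tr(\varepsilon)^2\sigma_0^2=R^2$. So $\Gamma_T\le H_T$, and the right side of (5) is at most $30H_T$. The actual threshold is within $3\max\{\bar s_t,\varepsilon\}$ of $y_t$. Therefore
$$r(y_t-\theta_t)^2\le9r(\varepsilon)^2+36\,r_\varepsilon(\bar s_t)^2 .$$
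Summing gives $9H_T+1080H_T$. ∎

**Proof of Theorem 3.** We charge the steps with a wide belief to a second potential that stays bounded above. Let $M=2/s_*^2$ and
$$\Psi_t=\ln\det\Lambda_t-\ln\det(\Lambda_t+MI).$$
Then $\Psi_T-\Psi_0\le d\ln(1+M\sigma_0^2)$.

Put $\kappa=u_t^\top(\Lambda_t+MI)^{-1}u_t/s^2$. It lies in $[0,1]$, and $\kappa\le1/2$ when $s\ge s_*$. By the determinant lemma,
$$\Delta\Psi=\int_\kappa^1\frac{\beta_t}{1+\zeta\beta_t}\,d\zeta\ge(1-\kappa)(\beta_t-2\eta_t^2).$$
The same bound with $\kappa=0$ holds for $\Delta W$.

Let $\lambda=1+20h$ and $U_t=P_t/h-\lambda W_t-4\Psi_t/h$. Write $g=r(s)$ and $\omega=\lambda h+4(1-\kappa)$, so that $\lambda h\le\omega\le5$. By (2),
$$-\mathbb E_t\Delta U\ge g(2aA-a^2D)-\frac{hg^2}{1-h^2}+\omega g(D-2hg).\tag{6}$$
We claim that the right side is at least $(1-12h)\,r(e_t)^2$.

*Case 1: $s\ge s_*$.* Here $\omega\ge2$. By Lemma 1(ii), the right side of (6) is at least $r(\bar s)^2-12hg^2\ge(1-12h)\,r(\bar s)^2$.

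*Case 2: $a\ge2$.* Drop the term $\omega gD\ge0$. By Lemma 1(iii), the right side is at least $ga\,r(e)-12hg^2$. The claim follows from $g\le r(e)\le ga$.

*Case 3: $s<s_*$ and $a<2$.* For $|z|\le3s$ we have $|r(z)-Lz|\le h^2L|z|$. With $b=Ls$, this gives
$$|A-ab|\le2h^2b,\qquad|D-b|\le2h^2b,\qquad(1-h^2)b\le g\le b .$$
In particular $D-2hg\ge b(1-2h-2h^2)>0$. The right side of (6) is therefore at least
$$gb\Big[a^2-16h^2-\frac h{1-h^2}+\lambda h(1-2h-2h^2)\Big].$$
For $h\le1/50$ the bracket is at least $a^2$. Finally, $gba^2\ge(1-h^2)L^2e^2\ge(1-h^2)\,r(e)^2$.

This proves the claim. Summing over $t$ and using (4),
$$(1-12h)\,\mathbb E\,\mathrm{Pred}_T\le\frac{P_0}h+\lambda\Gamma_T+\frac{4d}h\ln(1+M\sigma_0^2).$$
The theorem follows from $\lambda/(1-12h)\le1+43h$. ∎

**Proof of Theorem 4.** Let $N$ count the steps before $T$ with $s_t\ge\varepsilon$ or $|e_t|>\varepsilon$. These include every step with $|y_t-\theta_t|>2\varepsilon$.

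If $s_t\ge\varepsilon$, then (3) gives $\mathbb E_t\Delta(P-2W)\le-1/10$. If $s_t<\varepsilon$, the mean moves only when $x_te_t\ge\varepsilon$, and then
$$\Delta P=1-2x_te_t/s_t<-1 .$$
Such a move has probability $1/2$ whenever $|e_t|>\varepsilon$. Thus $\mathbb EN\le10(P_0+2\,\mathbb EW_T)$.

Write $H=H(\varepsilon)$, so that $P_0\le8H$. Only steps with $s_t\ge\varepsilon$ change the precision, and each adds at most $1/(5\varepsilon^2)$ to its trace. By concavity of the logarithm,
$$\mathbb EW_T\le d\ln\Big(1+\frac{\mathbb EN}{40H}\cdot\frac{R^2}{d\varepsilon^2}\Big)\le\max\{H,\ \mathbb EN/40\}.$$
Hence $\mathbb EN\le80H+\max\{20H,\ \mathbb EN/2\}$, which gives $\mathbb EN\le160H$ for every $T$. ∎

**Proof of Theorem 5.** Let $\tilde e_t=|y_t-\tilde m_t|$, so that $\tilde e_t\le\min\{|e_t|,2R\}$. When level $j$ is probed, its raw increment $X=-\xi_tx_t-2\gamma_j$ has mean $D-2\gamma_j$. Here $D$ is evaluated at $(\tilde e_t,w_j)$.

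*False halvings are rare.* Call a halving false if $r(w_j)<\gamma_j$ just before it. At such a width, Lemma 1(i) shows that $X$ has mean at most $-\gamma_j$. By Hoeffding's lemma, $e^{2\gamma_jX}$ has conditional mean at most $1$.

A halving requires a run of consecutive increments with sum at least $B/\gamma_j$. Apply the maximal inequality for nonnegative supermartingales, with a union bound over levels and starting times. The probability of any false halving is at most $JTe^{-2B}\le1/T$.

Let $\tau$ be the number of steps through the first false halving, or $T$ if there is none. Steps $t\ge\tau$ contribute at most $1$ to the expected loss.

*The filter pays for large errors.* For $t<\tau$, every level with $w_j<2R$ has $r(2w_j)\ge\gamma_j$. So $g_t\le r$, and $g_t$ satisfies the hypotheses of Lemma 2. A filter step has probability $1/2$, and (4) also holds for the stopped process. Therefore
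$$\mathbb E\sum_{t<\tau}g_t(\bar s_t)^2\le20(d+2\Gamma_T).$$
Let $Z_j$ count the steps $t<\tau$ with $\tilde e_t>w_j$. At such a step $w_j<2R$, so $\gamma_j\le2g_t(\bar s_t)$. Summing a geometric series over the levels gives
$$\sum_j\gamma_j^2\,\mathbb EZ_j\le\tfrac{16}3\cdot20\,(d+2\Gamma_T).\tag{7}$$

*The widths catch up.* Say that level $j$ lags if $r(w_j)\ge6\gamma_j$. Widths only decrease, so the lagging steps before $\tau$ are those with $t<\tau_j$, for a stopping time $\tau_j\le\tau$.

A lagging level has $w_j\ge\gamma_j/L$. It therefore uses at most $Q=1+J+\log_2(1+2RL)$ widths, and its raw increments before $\tau_j$ sum to at most $Q(B/\gamma_j+1)$. By Lemma 1(i), a probe of a lagging level has mean increment at least $\gamma_j$ if $\tilde e_t\le w_j$, and at least $-2\gamma_j$ otherwise. The level is probed with probability $1/(2J)$. Comparing these two estimates of the sum gives
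$$\gamma_j^2\,\mathbb E\tau_j\le3\gamma_j^2\,\mathbb EZ_j+2JQ(B+1).\tag{8}$$

*Adding up.* Fix $t<\tau$. If $r(\tilde e_t)<6\gamma_J$, the loss of this step is at most $36/T$. Otherwise, some level has $6\gamma_j\le r(\tilde e_t)\le12\gamma_j$. For that level, either $\tilde e_t>w_j$ or the level lags. Hence
$$\mathbb E\,\mathrm{Pred}_T\le37+144\sum_j\gamma_j^2\,(\mathbb EZ_j+\mathbb E\tau_j).$$
By (7) and (8), this is $O(d+\Gamma_T+J^2QB)$, which is the stated bound. ∎

## 5 DISCUSSION

Our guarantees are in expectation. We have not optimized the absolute constants or run experiments. Theorems 3 and 5 concern the predictions only, since their thresholds deliberately stray from the best estimate. The analysis uses symmetry and unimodality of the noise, so quantiles other than the median and adversarially corrupted signals are not covered.
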